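# Logic-based switching finite-time stabilization without triangular structure: a sharp smoothness threshold for multi-input systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when one state feedback controller can bring every member of a class of unknown control-affine systems exactly to the origin in finite time, with bounded state and input. No triangular form, parametrization or control direction is assumed. Suppose that each plant has $m\ge2$ inputs, Hölder smoothness $k\ge2$ near the origin and a minimum time function of order $|x|^{1/s}$, where $k$ and $s$ are unknown and $s<1+km/(m-1)$. Then such a controller exists if and only if each plant can be steered arbitrarily close to the origin and one controller brings all the plants into a fixed ball. The bound is sharp: at equality there is a class, in dimension $m+2$, that one controller regulates asymptotically but no deterministic controller regulates in finite time with bounded input. For one input the equivalence holds when $s<2k+1$ and can fail when $s=3k+2$. The construction uses exact state measurements and unbounded memory. For $C^\infty$ plants with finite $s$, Lyapunov stability is obtained as well.

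## I. Introduction

### A. Background and motivations

When a model is available, finite-time stabilization is largely a matter of controllability. Coron [2] showed that wide classes of locally controllable systems are stabilized in finite time by time-varying feedback.

Without a model, the general results give weaker convergence. Nussbaum gains [3] and searches through lists of controllers [4], [5] give asymptotic regulation. Funnel control [6] confines the error to a prescribed region. Recent model-free designs treat feedback linearizable plants [7], give near-optimal instantaneous motion [8], bound the regret over repeated episodes [9], or reach a neighborhood of the target in finite time [10].

Exact convergence under uncertainty has been obtained for triangular systems by logic-based switching. The designs in [11] and [12] need known bounding functions. Zheng, Wang, Chen and Xie [1] removed this requirement and treated strict-feedback systems with unknown $C^1$ nonlinearities and unknown control directions. Their uncertainty is unstructured within each equation, but their backstepping design needs the equations to form a chain in the measured coordinates. This leaves a more basic question:

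*For which classes of unknown nonlinear systems is exact finite-time convergence possible, and is it ever harder than asymptotic convergence?*

There are two difficulties.

1) Without a chain structure, high gain need not dominate the uncertainty. The vector fields must be learned with ever greater precision, and all the learning must fit into a finite time.

2) The drift cannot be stopped or reversed. A state at which the model proves inadequate cannot in general be revisited for further experiments.

### B. Contributions

The answer depends on the smoothness $k\ge 2$ of the plant, the exponent $s$ in the bound $C|x|^{1/s}$ on its minimum time function, and the number $m$ of inputs.

- **A necessary and sufficient condition** (Theorem 1). Let $s<1+km/(m-1)$, or $s<2k+1$ if $m=1$. A class admits one finite-time controller exactly when each plant can approach the origin and one controller brings all plants into a fixed ball. For $C^\infty$ plants every finite $s$ is allowed.
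- **Sharpness** (Theorem 3). For $m\ge2$ this equivalence fails at $s=1+km/(m-1)$, even if one controller achieves global asymptotic regulation. For $m=1$ it fails at $s=3k+2$. It also fails for $C^\infty$ plants that are only assumed small-time controllable to the origin.
- **Lyapunov stability** (Theorem 2). One controller locally stabilizes in finite time all $C^\infty$ plants of given dimensions with finite $s$.

These are results on the capability of feedback, in the spirit of [13]. Measurements are exact, memory is unbounded, and no claim of computational efficiency is made. The merely $C^1$ systems of [1] are not all covered.

Several ingredients are borrowed. The search through candidates follows [4], [5], and its supervision follows [1]. Short probing inputs are used in [8]. Optimistic planning with a count of its failures is the method of [14], and the determinant argument in Lemma 3 comes from [15]. Exact steering by corrections of shrinking duration is classical; see [16]. Adversaries that hide bumps are standard in complexity theory [17]. The new ingredient in the design is a periodic experiment that determines the model along a trajectory the plant has not followed (Proposition 2).

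### C. Organizations

Section II states the problem and four lemmas. Section III constructs and analyzes the controller. Section IV proves sharpness. Sections V and VI contain examples and conclusions. The remaining proofs are in the Appendices.

*Notations.* $|\cdot|$ is the largest absolute entry of a vector or matrix, and $C,c$ are positive constants that may change from line to line. For real $k\ge2$ put $\ell=\lceil k\rceil-1$. For a map $g$ on $\mathbb R^n$, $\|g\|_k$ is the largest of the sup norms of its derivatives of orders $0,\dots,\ell$ and the $(k-\ell)$-Hölder constants of those of order $\ell$. A map is *$k$-smooth* if it agrees near the origin with a map of finite norm. For integer $k$ this includes all $C^k$ maps.

Taylor polynomials have degree $\ell$ and are taken at the origin, so the remainder is at most $C\|g\|_k|x|^k$. They form a space of dimension $D=\binom{n+\ell}{n}$, and $\|P\|$ is the largest absolute coefficient of $P$.

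## II. Preliminaries and problem formulation

### A. Problem formulation

A *plant* is a system
$$\dot x=f_0(x)+\sum_{l=1}^m u_lf_l(x),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $F=(f_0,\dots,f_m)$ is locally Lipschitz and $f_0(0)=0$. Let $T_F(x)$ be the infimum of the times in which $x$ can be steered to $0$ with $|u|\le1$. The plant has *type $(k,s)$* if $F$ is $k$-smooth and
$$T_F(x)\le C|x|^{1/s}\quad\text{for all sufficiently small }x.\tag{2}$$
It is *subcritical* if it has a type with $k\ge2$ and
$$s<1+\beta_mk,\qquad \beta_m=\frac m{m-1}\ \ (m\ge2),\qquad\beta_1=2.\tag{3}$$

**Remark 1** *(The exponent $s$).* Condition (2) is the usual quantitative form of small-time local controllability. For $C^\infty$ plants it holds with some $s$ if the linearization is controllable, or under Sussmann's bracket condition [18]; see [19], [20]. Every $C^\infty$ plant satisfying (2) is subcritical. □

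A *controller* is a deterministic causal state feedback law with arbitrary memory. For each plant and initial state it generates one solution $(x,u)$ on a maximal interval $[0,t_{\max})$, with $u$ locally bounded. Causality means the following. Suppose the solution generated for one plant also satisfies the equation of a second plant on $[0,t)$, where $t\le t_{\max}$. Then the two generated solutions coincide on $[0,t)$, and one ends at $t$ if and only if the other does.

**Problem 1** *(Finite-time stabilization of a class).* Given a class $\mathcal C$ of plants with the same $n$ and $m$, find one controller such that, for every plant in $\mathcal C$ and every initial state,

1) $x$ and $u$ exist and are bounded on $[0,\infty)$;

2) there is a finite $T$ such that $x(t)=0$ for all $t\ge T$.

Two conditions are clearly necessary.

**(A)** Each plant in $\mathcal C$ can be steered from each state arbitrarily close to the origin by bounded inputs, which may depend on the plant.

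**(B)** There are a number $R$ and one controller $\mathcal K_0$ under which every plant in $\mathcal C$, from every initial state, satisfies $|x(t)|\le R$ at some time.

### B. Technical lemmas

**Lemma 1.** Let $\|F\|_k<\infty$, and let $\Phi_t$ be the flow of (1) under an input with $|u|\le1$. For $0\le t\le1$, the maps $\Phi_t$ and $\Phi_t^{-1}$ are $C$-Lipschitz, and
$$\|\Phi_t-\mathrm{id}\|_k\le Ct,\qquad \|g\circ\Phi_t\|_k\le C\|g\|_k .$$
The constant does not depend on the input.

**Lemma 2** *(Backward extrapolation).* There are $\epsilon_0,C>0$, depending only on $n$ and $k$, with the following property. If $\|W-\mathrm{id}\|_k\le\epsilon_0$ and $|W^ip|\le\rho\le1$ for $0\le i\le D$, then every scalar function $h$ with $\|h\|_k<\infty$ satisfies
$$|h(p)|\le C\Big(\max_{1\le i\le D}|h(W^ip)|+\|h\|_k\,\rho^k\Big).$$

**Lemma 3.** Let $0<\varepsilon\le1$ and $\nu_1,\dots,\nu_N\in\mathbb R^D$ with $|\nu_i|\le1$. Suppose there are $\lambda_i\in\mathbb R^D$ such that
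$$|\lambda_i|\le1,\qquad|\lambda_i\cdot\nu_l|\le\varepsilon\ \ (l<i),\qquad|\lambda_i\cdot\nu_i|\ge2D\varepsilon .$$
Then $2^N\le D!\,\varepsilon^{-D}$.

**Lemma 4** *(Recovery).* Assume (A) and (B). For each $\rho>0$, one controller brings every plant in $\mathcal C$ from every state to the set $|x|\le\rho$ in finite time, with bounded state and input.

Lemmas 1–3 are proved in Appendix A, and Lemma 4 in Appendix B.

## III. Finite-time stabilization

In the construction we take $m\ge2$. A plant with one input is given a second input with $f_2=0$.

### A. Controller design

Fix rational parameters with
$$k\ge2,\qquad1<\beta<\beta_m,\qquad2\le\sigma<1+\beta k.\tag{4}$$
They will be selected by the switching rule. The *level* of a state $x\ne0$ is the largest integer $j$ with $|x|\le2^{-j\sigma}$. At a level $j\ge1$ put
$$r=2^{-j},\qquad\delta=r^\beta,\qquad\mu=m-\beta(m-1).$$
Then $r^2\le\delta\le r$ and $0<\mu<1$. The controller at this level has three parts.

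*1) Sweeping input.* Choose a $(\delta/r)$-dense subset of $\{b\in\mathbb R^m:|b|=1\}$ with at most $C(r/\delta)^{m-1}$ points. For each of its points $b$ in turn, apply $b$ for time $r$, then $-b$ for time $2r$, then $b$ for time $r$. Extend this input periodically and call it $\pi$. Its period satisfies
$$\tau\le Cr(r/\delta)^{m-1}=Cr^\mu.\tag{5}$$
Put $\zeta(t)=\int_0^t\pi$ and $\pi_0=1$. Over each excursion the integrals of $\pi$ and of $\pi_l\zeta$, $0\le l\le m$, vanish. Therefore
$$|\zeta(t)|\le r,\qquad\zeta(i\tau)=0\ \ (i=0,1,\dots),\qquad\Big|\int_0^t\pi_l\zeta\Big|\le Cr^2.\tag{6}$$
Call the multiples of $r/\lceil r/\delta\rceil$ *stations*. The period $\tau$ is a station. Every $\xi\in\mathbb R^m$ with $|\xi|\le r$ lies within $2\delta$ of $\zeta(a)$ for some station $a\in[0,\tau)$.

*2) Survey.* A survey from a station $a\in[0,\tau)$ applies $\pi(t)$ for $a\le t\le(D+1)\tau$. At every station it is interrupted by a probe, which applies $0,e_1,\dots,e_m$, each for a time $\gamma$. Choose $\gamma$ so that the probes of the survey take total time $\delta^k$.

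Each probe produces a *record* $(y,Y)$, where $y$ is the state at its start. Column $0$ of $Y$ is the difference quotient of the state under the input $0$. Column $l$ is the difference quotient under $e_l$ minus column $0$. Records are stored separately for each level.

Let $\mathcal G_j$ be the set of scalar functions $g$ with $\|g\|_k\le1$ and $|g(y)|\le\delta^k$ at all recorded points of level $j$. Define the *supervisory function*
$$\mathcal S_j(x)=\sup_{g\in\mathcal G_j}|g(x)|-j\delta^k.\tag{7}$$
It is Lipschitz in $x$ and is determined by the records.

*3) Trial.* A *model* is a map $\hat F$ with $\|\hat F\|_k\le j$ and $|\hat F(y)-Y|\le j\delta^k$ for all records of level $j$. A *plan* consists of a model and an input $v$ on $[0,r]$, with $|v|\le1$, that steers the model from the current state to $0$ at time $r$.

A trial chooses a plan by any fixed rule and applies $v$. It stops with an *alarm* at the first elapsed time $t\in[0,r]$, if any, at which $\mathcal S_j(x)\ge0$. An alarm is followed at once by a survey from a station $a$ with
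$$\Big|\zeta(a)-\int_0^tv\Big|\le2\delta.\tag{8}$$

A *step* is a trial together with its survey, if there is one. It uses $|u|\le1$ and lasts at most $Cr^\mu$.

The parameters (4) *match* a plant if it has type $(k,s)$ for some $s<\sigma$. In Propositions 1–3 we assume that they match and that $j$ is sufficiently large. The required size of $j$ and all constants depend only on the plant and the parameters. As $j\to\infty$, the steps of level $j$ stay in neighborhoods that shrink to the origin. We may therefore assume $\|F\|_k<\infty$.

**Proposition 1.** A plan exists. A trial without an alarm ends with $|x|\le(r/2)^\sigma$.

*Proof.* Each record satisfies $|Y-F(y)|\le C\gamma\le C\delta^k$, so $F$ is a model. At the start of the trial, $T_F(x)\le Cr^{\sigma/s}<r$. Since $f_0(0)=0$, a plan exists.

Let $\hat F$ be the chosen model and $\hat x$ its trajectory. Every entry of $(\hat F-F)/(2j)$ belongs to $\mathcal G_j$. If there is no alarm, then $|\hat F-F|\le2j^2\delta^k$ along the true trajectory. Hence
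$$|\dot x-\dot{\hat x}|\le Cj^2\delta^k+Cj|x-\hat x|.$$
Since $jr\le1$ and $\hat x(r)=0$, Gronwall's inequality gives $|x(r)|\le Cj^2r^{1+\beta k}$. By (4), this is at most $(r/2)^\sigma$ for large $j$. ∎

Let $\Phi_t$ now denote the flow under $\pi$ from time $0$, without probes.

**Proposition 2.** Suppose an alarm at the state $x$ is followed by a survey from $a$, and put $p=\Phi_a^{-1}(x)$. Then $|p|\le C\delta$, and the survey ends at a state of norm at most $r$. Afterwards,
$$|g(\Phi_t(p))|\le C\delta^k\quad\text{for all }g\in\mathcal G_j\text{ and all stations }t\in[0,\tau).\tag{9}$$

*Proof.* Let $G=(f_1(0),\dots,f_m(0))$ and $z(t)=\Phi_t(q)-G\zeta(t)$. Since $k\ge2$ and $f_0(0)=0$,
$$\dot z=\sum_{l=0}^m\pi_l\big(f_l(G\zeta+z)-f_l(0)\big)=\sum_{l=0}^mf_l'(0)G\,\pi_l\zeta+O(|z|+r^2).$$
For large $j$ we have $(D+1)\tau\le1$. Integrating, and using (6) and Gronwall's inequality, we obtain
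$$|\Phi_t(q)-G\zeta(t)|\le C(|q|+r^2),\qquad0\le t\le(D+1)\tau.\tag{10}$$

The trial starts within $r^\sigma\le r^2$ of the origin and stays within $Cr$ of it. Thus $|x-G\int v|\le Cr^2$ at the alarm. By (8) and (10), $|x-\Phi_a(0)|\le C\delta$, and Lemma 1 gives $|p|\le C\delta$. With $W=\Phi_\tau$, (10) then gives
$$|W^ip|\le C\delta,\qquad0\le i\le D+1.\tag{11}$$

Without probes the survey would follow $\Phi_t(p)$. Each probe moves the state by at most $C$ times its duration. By Lemma 1, the accumulated deviation is at most $C\delta^k$. The final state therefore has norm at most $C\delta$, which is at most $r$ for large $j$.

Fix a station $t\in[0,\tau)$. For $1\le i\le D$, the survey passes the station $t+i\tau$. It records there a point within $C\delta^k$ of $\Phi_{t+i\tau}(p)=\Phi_t(W^ip)$. Hence $h=g\circ\Phi_t$ satisfies $|h(W^ip)|\le C\delta^k$ for these $i$. By Lemma 1, $\|h\|_k\le C$ and $\|W-\mathrm{id}\|_k\le C\tau\le\epsilon_0$. Lemma 2 and (11) give (9). ∎

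Estimate (9) includes the stations before $a$, although the plant need never have followed that part of the trajectory through $p$. This allows alarms at different places to be compared.

**Proposition 3.** Fewer than $j^2$ alarms occur at level $j$.

*Proof.* Consider $N$ successive alarms of this level, at states $x_i=\Phi_{a_i}(p_i)$. At the $i$th alarm choose $g_i$ in the current set $\mathcal G_j$ with $|g_i(x_i)|\ge j\delta^k/2$. Let $P_i$ be the Taylor polynomial of $g_i\circ\Phi_{a_i}$.

The set $\mathcal G_j$ only shrinks, so (9) applies to $g_i$ at every earlier point $p_l$. Since all $|p_l|\le C\delta$, there is a constant $C_1$ such that
$$\|P_i\|\le C_1,\qquad|P_i(p_l)|\le C_1\delta^k\ \ (l<i),\qquad|P_i(p_i)|\ge(j/2-C_1)\delta^k.$$
Let $\nu_i$ be the vector of monomials of degree at most $\ell$ at $p_i$, and let $\lambda_i$ be the coefficient vector of $P_i/C_1$. For large $j$, Lemma 3 applies with $\varepsilon=\delta^k$. It gives $N\le\beta kDj+\log_2D!<j^2$. ∎

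**Remark 2** *(Origin of the threshold).* In time $r$ the state stays within $O(r^2)$ of a subspace of dimension at most $m$, whatever $n$ is. Sweeping this region at resolution $\delta$ takes time about $r^m/\delta^{m-1}$. With $\delta=r^\beta$, these times are summable over the levels exactly when $\beta<m/(m-1)$. The resulting steering error is about $r\delta^k$, and it must be smaller than $r^s$. □

### B. Logic-based switching rule

A *candidate* is a quadruple $(k,\beta,\sigma,J)$ consisting of rational parameters (4) and an integer $J\ge1$. Arrange all candidates in a sequence.

---

**Algorithm 1.** Logic-based switching rule.

*Initialization.* Take the first candidate, with no records. If the state is ever zero, set $u=0$ from then on.

*Switching logic.* Repeat the following.

1. If $|x|>2^{-J\sigma}$, run the controller of Lemma 4 until $|x|\le2^{-J\sigma}$.
2. Let $j\ge J$ be the level of the state. Perform one step at this level.
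3. Reject the candidate, erase all records and take the next candidate if any of the following occurs:
   - a) no plan exists;
   - b) $|x|$ reaches $1$ during the step, which is then aborted;
   - c) the trial ends without an alarm and $|x|>(r/2)^\sigma$;
   - d) the survey ends with $|x|>r$, or it is the $j^2$th survey at level $j$.

---

**Remark 3** *(Idea of Algorithm 1).* A survey may move the state to a much lower level, so $|x|$ does not decrease monotonically. Progress is measured by the records, which persist when a level is left. Rule d) limits the number of setbacks at each level. Steps may accumulate at the settling time, but the candidate changes only finitely often. □

### C. Main result and stability analysis

**Theorem 1.** *Let $\mathcal C$ be any class of subcritical plants with the same $n$ and $m$. Their types and constants may be different and unknown. Then Problem 1 is solvable if and only if (A) and (B) hold. In that case Algorithm 1 solves it with finitely many changes of candidate.*

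Necessity was noted in Section II-A. For sufficiency, fix a plant in $\mathcal C$ and an initial state. We prove three claims.

**Claim 1a.** *Each candidate is either rejected after finitely many steps, or brings the state to the origin in finite time with bounded state and input.*

*Proof.* Suppose the candidate performs infinitely many steps without being rejected. Divide them into *runs* by cutting after each survey. By rule c), the level strictly increases within a run. In particular, recovery can occur only before the first step of a run.

A survey at level $i$ ends with $|x|\le2^{-i}$. It is followed by recovery only if $i<\sigma J$. With or without recovery, the next run starts at a level at least $\lfloor i/\sigma\rfloor$. By rule d), there are fewer than $i^2$ surveys at level $i$. Hence there are only finitely many recoveries, and Lemma 4 applies to each.

A trial at level $j$ lasts at most $2^{-j}$. The total duration of all trials and surveys is therefore at most
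$$1+\sum_{i\ge1}i^2\big(2^{2-i/\sigma}+C2^{-\mu i}\big)<\infty.$$
Thus the steps accumulate at a finite time $T$.

A given level $j$ occurs at most once in a run. It can occur only in the first run, or in a run following a survey at a level $i<\sigma(j+1)$. So each level occurs finitely often, and the states at the starts of the steps tend to zero. During steps, $|x|\le1$ and $|u|\le1$, so the speed is bounded. The durations of the steps tend to zero. Therefore $x(t)\to0$ as $t\to T$. ∎

**Claim 1b.** *Only finitely many candidates are rejected.*

*Proof.* The plant has a type $(k_0,s)$ satisfying (3). Choose rationals $k\in[2,k_0]$ and $\beta\in(1,\beta_m)$ with $s<1+\beta k$. Then choose a rational $\sigma$ with $\max\{s,2\}<\sigma<1+\beta k$. These parameters match the plant.

Take $J$ so large that, for all $j\ge J$, Propositions 1–3 hold and the steps stay in $|x|<1$. None of the events a)–d) can occur for this candidate, whatever the state at which it starts. The search cannot pass it. ∎

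**Claim 1c.** *Both requirements of Problem 1 hold.*

*Proof.* Each rejected candidate acts for a finite time with bounded state and input. By Claims 1a and 1b, a last candidate brings the state to zero in finite time, again with bounded state and input. From then on $u=0$, and the state stays at zero because $f_0(0)=0$. ∎

This proves Theorem 1. Like the problem posed in [1], Problem 1 does not ask for Lyapunov stability. For smooth plants that property can be added.

**Theorem 2.** *Given $n$ and $m$, there is one controller with $|u|\le1$ that has the following property. For every plant that is $C^\infty$ near the origin and satisfies (2) for some $s$, all solutions with sufficiently small $x(0)$ reach the origin in finite time and stay there. Both the settling time and $\sup_t|x(t)|$ tend to zero as $x(0)\to0$.*

*If a class of such plants satisfies (A) and (B), then Problem 1 has a solution with the same local property.*

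The proof is in Appendix C.

## IV. Sharpness of the threshold

**Theorem 3.** *Let $k\ge2$, $d=\max\{m,2\}$ and $n=d+2$. Put*
$$s=1+\frac{km}{m-1}\ \ \text{if }m\ge2,\qquad s=3k+2\ \ \text{if }m=1.$$
*There is a class $\mathcal C$ of plants of type $(k,s)$, with states $(\xi,z)\in\mathbb R^d\times\mathbb R^2$, such that:*

1) *each plant can be steered from every state to the origin in finite time with $|u|\le1$;*

2) *one controller with $|u|\le1$ gives $x(t)\to0$ for every plant and initial state;*

3) *for every controller and every $z_0\ne0$, some plant in $\mathcal C$ has a closed-loop solution from $(0,z_0)$ that is nonzero throughout its maximal interval.*

*Thus (A) and (B) hold, but Problem 1 is unsolvable. Statements 1)–3) also hold for a class of $C^\infty$ plants, each satisfying $T_F(x)\to0$ as $x\to0$.*

The plants contain small hidden actuators. Finding infinitely many of them takes too long, and finitely many do not allow exact arrival.

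*The $\xi$-subsystem.* Put $r_j=2^{-j}$ for $j\ge1$. If $m\ge2$, let
$$\dot\xi=u,\qquad Q_j=(r_j,2r_j)^m,\qquad M_j=\lceil r_j^{-1/(m-1)}\rceil,\qquad\delta_j=r_j/M_j.$$
If $m=1$, let
$$\dot\xi_1=u,\quad\dot\xi_2=\xi_1,\qquad Q_j=(r_j,2r_j)\times(r_j^2,2r_j^2),\qquad M_j=1/r_j,\qquad\delta_j=r_j^3.$$
The boxes $Q_j$ are disjoint. Cut each side of $Q_j$ into $M_j$ equal parts, producing $M_j^d$ subboxes with shortest side $\delta_j$. A *cell* is the closed box concentric with a subbox and having half its side lengths.

Fix a smooth $\varphi$ that is positive on $(-1,1)^d$ and zero elsewhere. For a cell $E\subset Q_j$, let $y$ be the coordinates obtained by translating and scaling $E$ onto $[-1,1]^d$. Put
$$\psi_E(\xi)=\delta_j^k\,y_1\varphi(y).\tag{12}$$

**Proposition 4.** 1) If $\xi$ starts at $0$ and touches every cell of $Q_j$, the integral of $1+|u|$ over the time spent in $Q_j$ until then is at least $1/8$.

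2) Let $E\subset Q_j$ be a cell and $|\lambda|\le cr_j^s$. There is a loop from $\xi=0$ to $\xi=0$, with $|u|\le1$ and duration at most $Cr_j$, that enters no other box and satisfies $\int\psi_E(\xi)\,dt=\lambda$.

*Proof.* 1) To touch a cell, $\xi$ must cross the margin inside its subbox. For $m\ge2$ this costs at least $\delta_j/4$, and $M_j^m\delta_j\ge1$. For $m=1$, either $\xi_1$ changes by $r_j^2/4$, or $\xi_2$ changes by $r_j^3/4$ at speed at most $2r_j$. Each of the $r_j^{-2}$ cells therefore costs at least $r_j^2/8$.

2) Let $m\ge2$. Move along the first axis, and then move to the center of $E$ with $\xi_1$ fixed. Inside $E$, visit two points at which $\psi_E$ has opposite signs and size at least $c\delta_j^k$. Return along the same path. The travel contributes $O(r_j\delta_j^k)$ to the integral, and $r_j\delta_j^k\ge cr_j^s$. Resting for a time $O(r_j)$ at one of the two points adjusts the integral to $\lambda$.

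Let $m=1$ and $h\in(r_j,2r_j)$. Apply $u=-1$ for time $h/\sqrt2$, and then $u=1$ until $\xi=(h,0)$. During this motion $\xi_2\le0$. Coast until $\xi_2=2r_j^2$, and return to $0$ by the time-optimal input. Only the coasting part meets a box. The integral is $h^{-1}\int\psi_E(h,\xi_2)\,d\xi_2$. It is continuous in $h$ and takes values of both signs and of size at least $c\delta_j^{k+1}/r_j=cr_j^{3k+2}$. The intermediate value theorem completes the proof. ∎

Repeating these loops produces any real value of $\lambda$.

*The $z$-subsystem.* Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)>0$. A *profile* is a function
$$\alpha(\eta)=\sum_{q\ge1}\omega_q\,2^{-q^2}\chi(2^q\eta),\qquad\omega_q\in\{0,1\}.$$
Each derivative is bounded uniformly over all profiles. Scale $\chi$ so that $|\alpha|,|\alpha'|\le1/4$. The curves
$$z_2=\eta+\alpha(\eta)\tanh z_1,\qquad\eta\in\mathbb R,\tag{13}$$
foliate the plane, and we call $\eta$ their *label*. Only the curve with label $0$ contains the origin. The curves are the orbits of
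$$V(z)=\big(1,\ \alpha(\eta(z))\cosh^{-2}z_1\big),$$
whose derivatives of each order are uniformly bounded. A curve, and the field on it, depend only on its label $\eta$ and the value $\alpha(\eta)$.

For each $j$ choose a cell $E_j\subset Q_j$ and a profile. Let $V_j$ be the corresponding field, with the two coordinates interchanged when $j$ is odd. The class $\mathcal C$ consists of all plants formed by the $\xi$-subsystem and
$$\dot z=\sum_{j\ge1}\psi_{E_j}(\xi)V_j(z).\tag{14}$$
A loop from Proposition 4 for the cell $E_j$ moves $z$ by the time-$\lambda$ flow of $V_j$.

**Claim 3a.** *The plants have type $(k,s)$, and statement 1) holds.*

*Proof.* The terms in (14) have disjoint supports and uniformly bounded norms $\|\cdot\|_k$. Their derivatives up to order $\ell$ tend uniformly to zero. The sum therefore has finite norm, and it vanishes at the origin.

Let $\xi=0$, and let $j$ be even. The orbit of $V_j$ through $z$ is a $1/4$-Lipschitz graph over the first axis. The orbit of $V_{j+1}$ through $0$ is such a graph over the second axis. By the contraction principle they meet at a point $z^*$, and $|z^*|\le2|z|$. Flowing along $V_j$ for time $z_1^*-z_1$, and then along $V_{j+1}$ for time $-z_2^*$, brings $z$ to zero. Since $\xi$ can first be brought to zero, statement 1) follows.

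For small $z\neq0$, choose $r_j$ comparable to $|z|^{1/s}$ and large enough that two loops suffice. They take time at most $C|z|^{1/s}$. A small initial value $\xi(0)$ can be brought to zero in time $C|\xi(0)|^{1/2}$, with $|\xi_1|\le C|\xi(0)|^{1/2}$ throughout. Since $|\dot z|\le C|\xi_1|$, this changes $z$ by at most $C|\xi(0)|$. Hence (2) holds. ∎

**Claim 3b.** *Statement 2) holds.*

*Proof.* Bring $\xi$ to zero, and perform the following round for $j=1,2,\dots$. For the cells of $Q_j$ in turn, run a loop with $\lambda\ne0$, stopping after the first loop during which $z$ moves. The position of $\xi$ during that motion identifies $E_j$, and $z$ has changed by at most $Cr_j$. Next use loops of one sign, with total flow time $-z_1$ for even $j$ and $-z_2$ for odd $j$. This cancels the corresponding coordinate. Finally, rest for one time unit.

From the second round on, the other coordinate is zero at the start of the round. If the round starts with $|z|=\rho$, it ends with $|z|\le\rho/4+Cr_j$. During the round $|x|\le\rho+Cr_j$. Thus $x(t)\to0$. ∎

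**Claim 3c.** *Statement 3) holds.*

*Proof.* Fix the controller and $z_0$. We construct times $0=t_0<t_1<\cdots$ and plants $\Sigma_i$ in which only finitely many terms of (14) are installed. The plant $\Sigma_0$ has none. For $i\ge1$, at time $t_i$ the point $\xi$ will lie in an installed cell $E_{j_i}$, and $z$ will have a label $\eta_i\ne0$ for $V_{j_i}$.

*Step 1: Induction.* Follow the closed-loop solution for $\Sigma_i$. Let $t_{i+1}$ be the first time after $t_i$ at which $\xi$ touches either

- the cell of an installed term other than term $j_i$; or
- the last untouched cell of a box whose term is not installed.

By Proposition 4, only finitely many boxes can have all their cells touched during a compact time interval. The installed cells are finitely many disjoint compact sets. Hence, if such times exist, there is a first one. If none exists, the construction stops.

From $t_i$ until that time, only term $j_i$ can act. So $z$ stays on the curve with label $\eta_i$, or equals $z_0$ if $i=0$. In particular, $z\ne0$.

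Let $j=j_{i+1}$ be the index of the box reached. In the second case, install term $j$ in the cell just touched, with zero profile. In either case, if $z(t_{i+1})$ has label $0$ for $V_j$, change one digit $\omega_q$ of that profile from $0$ to $1$. Choose $q$ so large that $2^{-q}<|\eta_l|$ for all $1\le l\le i$.

This change alters $\alpha(0)$. Since $z(t_{i+1})\ne0$, the curve with label $0$ no longer contains that point. The curves used earlier and the fields on them are unchanged. Call the resulting plant $\Sigma_{i+1}$. The trajectory up to $t_{i+1}$ satisfies its equation. By causality, its closed-loop solution agrees with that trajectory and continues beyond $t_{i+1}$.

*Step 2: One fixed plant.* If the construction is infinite, put $t_\infty=\sup_it_i$. Otherwise let $t_\infty$ be the maximal time for the last plant. Give each installed term its limiting profile. Every remaining box has a cell that is untouched on $[0,t_\infty)$. Install its term there, with zero profile.

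This defines a plant $\Sigma\in\mathcal C$. The constructed trajectory satisfies its equation, because no later change affects a curve already used. By causality it is the closed-loop solution for $\Sigma$ on $[0,t_\infty)$, and $z\ne0$ there.

*Step 3: Maximality.* It remains to consider $t_\infty<\infty$. If the construction stopped, causality shows that the solution for $\Sigma$ also ends at $t_\infty$. Otherwise, either infinitely many boxes have had all their cells touched, or $\xi$ has passed infinitely often between finitely many disjoint compact cells. With bounded input, the first is excluded by Proposition 4 and the second by the Lipschitz continuity of $\xi$. So $u$ is unbounded on $[0,t_\infty)$, and the solution ends at $t_\infty$. ∎

For the last assertion of Theorem 3, replace $\delta_j^k$ in (12) by $e^{-1/\delta_j}$. The plants are then $C^\infty$. Proposition 4 holds with $cr_j^s$ replaced by a positive number depending on $j$. The proof of Claim 3a gives statement 1) and $T_F(x)\to0$, and the other two proofs are unchanged. ∎

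## V. Examples

**Example 1** *(No prior controller).* Consider all subcritical plants for which every input with $|u|\le1$ gives a bounded solution, and for which (A) holds with such inputs. In Appendix B, $\mathcal K_0$ serves only to keep the starting states of the tests bounded. For this class it can be omitted if the tests use $|v|\le1$. Thus (B) holds, and one controller depending only on $n$ and $m$ solves Problem 1 for the entire class.

The class contains the damped rigid body with two torques,
$$I\dot x=(Ix)\times x-\Lambda x+(b_1u_1,\ b_2u_2,\ 0)^{\mathrm T},$$
where $I$ and $\Lambda$ are positive diagonal matrices, $I_1\ne I_2$ and $b_1b_2\ne0$. The kinetic energy gives boundedness and the decay of free motions. Condition (2) follows from Sussmann's condition, although the linearization is uncontrollable. The parameters and both control directions may be unknown. The state may also be measured through an unknown smooth diffeomorphism of $\mathbb R^3$ fixing the origin.

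**Example 2** *(Structure only far from the origin).* Consider plants that agree, outside a known ball, with strict-feedback systems of the class in [1]. Any controller that regulates that class, such as the one proposed there, supplies (B), because it is used only until the ball is reached. Inside the ball the dynamics may be arbitrary, subject to (A) and subcriticality. Theorem 1 then gives finite-time convergence, even if the equations are fully coupled and the control gains change sign in that region.

## VI. Conclusions

For subcritical plants that can approach the origin, one controller can achieve exact finite-time convergence as soon as one controller can reach a fixed ball. With at least two inputs and smoothness $k\ge2$, this implication holds for $s<1+km/(m-1)$ and can fail at equality. For one input, the critical value is shown to lie between $2k+1$ and $3k+2$, but it is not determined. The range $k<2$ and the effect of measurement noise are not treated.

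## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* The Lipschitz bounds follow from Gronwall's inequality. Each derivative of $\Phi_t$ of order $1\le i\le\ell$ solves a linear variational equation with bounded coefficient matrix. Its forcing is a polynomial in the derivatives of $F$ up to order $i$ and the derivatives of $\Phi_t$ of orders $1,\dots,i-1$. Induction and Gronwall's inequality bound these derivatives. Subtracting the equations of order $\ell$ at two initial points gives the Hölder bound in the same way. The chain rule now yields $\|g\circ\Phi_t\|_k\le C\|g\|_k$. Applying this to $F$ in the integral equation for $\Phi_t-\mathrm{id}$ gives the remaining estimate. ∎

*Proof of Lemma 2.* For a polynomial $P$ of degree at most $\ell$, let $AP$ be the Taylor polynomial of $P\circ W$. The linear operator $A$ depends continuously on the derivatives of $W$ at $0$ of orders $0,\dots,\ell$. It is the identity when $W=\mathrm{id}$. For small $\epsilon_0$ we thus have $\|A\|\le2$ and $\det A\ge1/2$. By the Cayley–Hamilton theorem,
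$$\mathrm{Id}=\sum_{i=1}^Dc_iA^i,\qquad|c_i|\le C.$$

Taylor's estimate gives $|P(W(q))-(AP)(q)|\le C\|P\||q|^k$ for $|q|\le1$. Applying it repeatedly gives $|P(W^ip)-(A^iP)(p)|\le C\|P\|\rho^k$ for $i\le D$. Consequently,
$$\Big|P(p)-\sum_{i=1}^Dc_iP(W^ip)\Big|\le C\|P\|\rho^k.$$
Take $P$ to be the Taylor polynomial of $h$. Replacing $P$ by $h$ at these $D+1$ points adds an error of at most $C\|h\|_k\rho^k$. ∎

*Proof of Lemma 3.* Let $\Delta_i$ be the largest absolute determinant of $D$ vectors chosen from $\varepsilon e_1,\dots,\varepsilon e_D,\nu_1,\dots,\nu_i$. Then $\Delta_0=\varepsilon^D$ and $\Delta_N\le D!$.

Expand $\nu_i$ in a basis attaining $\Delta_{i-1}$. Every basis vector $b$ satisfies $|\lambda_i\cdot b|\le\varepsilon$, so some coefficient has absolute value at least $2$. Replacing the corresponding basis vector by $\nu_i$ shows that $\Delta_i\ge2\Delta_{i-1}$. ∎

## Appendix B. Proof of Lemma 4

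A *test* is a triple $(O,v,L)$. Here $O$ is an open ball with rational center and radius, $v$ is a step input of finite duration with rational values and breakpoints, and $L>R$ is an integer. List all tests, and repeat the following round until $|x|\le\rho$.

Restart $\mathcal K_0$ and run it until $|x|\le R$. Choose the first unused test whose ball contains the state. Apply its input, stopping early if $|x|$ reaches $L$. Each round takes finite time and has bounded state and input.

Suppose there are infinitely many rounds. The starting states of the tests have an accumulation point $x^*$. By (A) and continuous dependence on the initial state and the input, some test has $x^*\in O$ and steers all of $O$ into $|x|<\rho$ while keeping $|x|<L$. Infinitely many tests start in $O$, and only finitely many tests precede this one in the list. So it is eventually used, and the procedure ends. This is a contradiction. ∎

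## Appendix C. Proof of Theorem 2

We use the Chen–Fliess expansion [21]. It has been used for data-driven prediction in [22], [23].

Put $u_0=1$. For a word $w$ in the letters $0,\dots,m$, of length $|w|$, let $I_w(u,t)$ be the corresponding iterated integral. Then $|I_w|\le t^{|w|}$ when $|u|\le1$. For each $N$, repeated integration of (1) gives
$$x(t)=\sum_{|w|\le N}c_wI_w(u,t)+O(t^{N+1}),\tag{15}$$
uniformly for small $t$, small $x(0)$ and $|u|\le1$. The coefficients $c_w$ depend on the plant and $x(0)$, but not on $u$.

*Step 1: A probing input.* Regard $S(u,t)=(I_w(u,t))_{|w|\le N}$ as an element of the free associative algebra on $X_0,\dots,X_m$, truncated above degree $N$. It is invertible, and by Chen's identity concatenation of inputs corresponds to multiplication. The span of all these elements is therefore a subalgebra. Differentiation at $t=0$ shows that it contains $X_0+\sum_lu_lX_l$ for every $|u|\le1$. So it is the whole algebra.

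By invertibility, the continuations of any given input also span the algebra. Extending an input finitely many times and rescaling time, we obtain an input $\pi_N$ on $[0,1]$ and times $t_a$ such that the square matrix $\big(I_w(\pi_N,t_a)\big)$ is invertible.

*Step 2: The controller.* Start with $N=1$. At a state with $0<\rho=|x|<1$, put $r=\rho^{1/N}$ and measure time from the present instant. Apply $\pi_N(t/\rho)$ for time $\rho$, and solve
$$\sum_{|w|\le N}\hat c_w\,\rho^{|w|}I_w(\pi_N,t_a)=x(\rho t_a)$$
for the $\hat c_w$. Then apply a continuation of duration $r$, with $|u|\le1$, that minimizes $|\sum_w\hat c_wI_w(u,\rho+r)|$ to within $r^{N+1}$. If the resulting state has norm greater than $\rho/2$, increase $N$ by one. Repeat, and set $u=0$ once $x=0$. Abort the routine if $|x|\ge1$ or if its total running time reaches $1$.

If steps accumulate, their durations tend to zero. So do their starting norms, since a step lasts at least $\rho$. The state then reaches zero at the accumulation time.

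*Step 3: Stability.* For small $\rho$, (15) gives $|\hat c_w-c_w|\le C\rho^{N+1-|w|}$. Since $\rho\le r$, the prediction error at time $\rho+r$ is at most $Cr^{N+1}$ for every continuation.

Let $N_*$ be the least integer greater than $s$. After the probe, $|x|\le C\rho$. For $N=N_*$ and small $\rho$, (2) shows that some continuation ends at zero. The chosen continuation therefore ends with
$$|x|\le Cr^{N+1}=C\rho^{1+1/N}\le\rho/2.$$
Thus the order $N_*$ is never left if it is entered at a sufficiently small state.

If any order $N$ is entered at norm $\rho$, its steps start at norms at most $\rho,\rho/2,\rho/4,\dots$. It is therefore in use for a time at most $C\rho^{1/N}$, during which $|x|\le C\rho^{1/N}$. By induction over $N\le N_*$, all these bounds tend to zero with $x(0)$. For small $x(0)$ the routine is not aborted, and some order $N\le N_*$ is kept until the origin is reached. Setting $u=0$ after an abort gives the first assertion. Starting Algorithm 1 after an abort gives the second. ∎
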